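\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dN}{\mathbf{d}_{\mathrm N}}
\newcommand{\dW}{\mathbf{d}_{\mathrm W}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Nested distances of all orders\\ for stagewise-independent processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The nested distance of order $p$ between two stagewise-independent processes,
for an $\ell^q$ metric on scenarios, is known to split into stagewise
Wasserstein problems when $p=q$. We prove such a splitting for all $p$ and $q$,
up to an explicit factor that is bounded in the number of stages, equals one
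when $p=q$, and is best possible. We also determine the largest ratio between
the nested and Wasserstein distances of such processes.
\end{abstract}

\tableofcontents

\section{Introduction}

A multi-stage stochastic program is normally solved on a scenario tree that
stands in for the true process. The nested distance of Pflug and
Pichler~\cite{PP} controls the error of this substitution. Its dynamic
programming recursion has one transport problem for each pair of nodes at the
same stage, so its size is usually exponential in the number $T$ of stages.

Many large models are \emph{stagewise independent} (SWI), notably those solved
by SDDP~\cite{PePi}. Such a process is described by $T$ marginal distributions,
and one would like to compare and approximate it one marginal at a time. This
article determines how far this can be done with sums of stagewise transport
costs.

\subsection{Stagewise formulas}

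A nested distance involves two exponents: its order $p$, and the exponent $q$ of
the norm that combines the stage distances into a distance between scenarios.
Cabral and Freitas Paulo da Costa~\cite{CC} proved that, for SWI processes $P$
and $Q$,
\begin{equation}\label{eq:CC}
  \dN^p(P,Q)=\sum_{t=1}^T \dW^p(P_t,Q_t)\qquad\text{if } p=q .
\end{equation}
The condition $p=q$ makes the transport cost additive over the stages. Additive
costs can also be treated when only one process is SWI, see Backhoff,
Beiglb\"ock, Lin and Zalashko~\cite{BBLZ} and Beigi, Etesami, Mahmoody and
Najafi~\cite[Theorem 10]{BEMN}. These results leave out common choices, such as
order $1$ with the Euclidean or the maximum norm, and order $2$ with the
$\ell^1$ norm. For powers of the Euclidean norm, Hou and
Toh~\cite[Section 5.2]{HT} give lower bounds in terms of stagewise Wasserstein
distances. We know of no two-sided extension of~\eqref{eq:CC} to $p\ne q$ with
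constants independent of $T$.

We give one for all $1\le p<\infty$ and $1\le q\le\infty$. Let $r=p/q$. We form
a number $F(P,Q)$ by adding $T$ stagewise transport costs and optimizing over
one scalar threshold, see~\eqref{eq:F}. Theorem~\ref{thm:main} states that
\[
  \dN^p(P,Q)\ \text{ lies between }\ F(P,Q)\ \text{ and }\ \beta\, F(P,Q),
\]
where $\beta$ is the $r$-th moment of the binomial distribution $\Bin(T,1/T)$.
For $p=q$ this is exactly~\eqref{eq:CC}. For $p<q$ we always have
$1-1/e\le\beta\le1$, and for $p=2$, $q=1$ we have $\beta=2-1/T$. When $p\neq q$
the result is an estimate and not an identity. This is unavoidable: for every
$p$, $q$ and $T$, no formula that depends only on sums of stagewise transport
costs has a smaller gap. Theorem~\ref{thm:W} adds that the supremum of
$\dN^p/\dW^p$ over SWI processes is exactly $\max\{\beta,T^{1-r}\}$.

The closest probabilistic results are decoupling inequalities. For a sum of
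nonnegative variables, replacing the summands by independent copies multiplies
the $r$-th moment by at most $A_r$ if $r\ge1$, and by at least $A_r$ if
$0<r\le1$, where $A_r$ is the $r$-th moment of the Poisson distribution of mean
one. This is due to de la Pe\~na, Ibragimov and Sharakhmetov~\cite{dIS} for
$r\ge2$, and to Makarychev and Sviridenko~\cite{MS} in general; see
also~\cite{dYA} for $r=2$. The Bernoulli example behind $\beta$ comes from this
literature. For $p>q$, our proof sharpens $A_r$ to its exact value for $T$
summands. For $p<q$, an inequality for independent variables is not enough,
since an optimal nested plan may react to the past. Our main tool is a sharp
inequality for \emph{adapted} sequences, Lemma~\ref{lem:adapted}.

The threshold also has precedents. For $q=\infty$ it gives the bound of Lai and
Robbins~\cite{LR} on an expected maximum. Treating small summands linearly and
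large ones separately is a standard device in moment estimates~\cite{JS}.

\subsection{Organization}

As in~\cite{CC}, all processes have finitely many scenarios.
Section~\ref{sec:dist} fixes the notation for both distances.
Section~\ref{sec:swi} introduces the stagewise formula and the pointwise
inequality behind it. Section~\ref{sec:two} shows, with two stages, what changes
when $p\ne q$. In section~\ref{sec:multi} we prove one moment inequality for
$p<q$ and one for $p>q$, and then the two theorems. Section~\ref{sec:ex} applies
the method to scenario generation.

\section{Wasserstein and nested distances}\label{sec:dist}

\subsection{Wasserstein distance}

Let $P$ and $Q$ be finitely supported probabilities on a metric space
$(\Xi,d)$. A \emph{plan} is the law of a pair $(\xi,\zeta)$ with marginals $P$
and $Q$, and $\Pi(P,Q)$ is the polytope of all plans. For
$\varphi:[0,\infty)\to\mathbb R$ we set
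\[
  W_\varphi(P,Q)=\min_{\pi\in\Pi(P,Q)}\E_\pi\,\varphi\big(d(\xi,\zeta)\big).
\]
The choice $\varphi(x)=x^p$ gives $\dW^p(P,Q)$, the $p$-th power of the
Wasserstein distance of order $p$.

\subsection{Notation for scenarios}

Stage $t=1,\dots,T$ takes values in a metric space $(\Xi_t,d_t)$, and
$\Xi=\Xi_1\times\dots\times\Xi_T$. Every stage may be random, so the root of the
tree is placed at stage $0$. For $\xi,\zeta\in\Xi$ we write
\[
  D_t=d_t(\xi_t,\zeta_t),\qquad D=(D_1,\dots,D_T),\qquad d(\xi,\zeta)=\|D\|_q .
\]
Stage weights can be absorbed in the metrics $d_t$. Throughout, $1\le p<\infty$,
$1\le q\le\infty$ and $r=p/q$, with $r=0$ if $q=\infty$.

\subsection{The nested distance}

Let $\F_t$ be generated by $(\xi_s,\zeta_s)_{s\le t}$, with $\F_0$ trivial. A
plan is \emph{nested}, or bicausal, if for every $t$ the conditional law of
$(\xi_t,\zeta_t)$ given $\F_{t-1}$ has marginals
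$P(\xi_t\in\cdot\mid\xi_1,\dots,\xi_{t-1})$ and
$Q(\zeta_t\in\cdot\mid\zeta_1,\dots,\zeta_{t-1})$. These are the constraints in
successor form of~\cite[Section 5.1]{CC}. The nested distance is defined by
\[
  \dN^p(P,Q)=\min_{\pi\text{ nested}}\E_\pi\|D\|_q^p .
\]
Clearly $\dW(P,Q)\le\dN(P,Q)$.

\section{Stagewise independent processes and costs}\label{sec:swi}

A process is SWI if its law is a product $P=P_1\otimes\dots\otimes P_T$. If $P$
and $Q$ are SWI, a plan is nested exactly when the conditional law of
$(\xi_t,\zeta_t)$ given $\F_{t-1}$ always belongs to $\Pi(P_t,Q_t)$. In
particular, every \emph{product plan} $\pi_1\otimes\dots\otimes\pi_T$ with
$\pi_t\in\Pi(P_t,Q_t)$ is nested.

\subsection{Threshold costs}

For $\tau\ge0$ and $x\ge0$ define
\begin{equation}\label{eq:omega}
  \omega_\tau(x)=
  \begin{cases}
    r\,\tau^{p-q}x^q & \text{if } x<\tau,\\
    x^p-(1-r)\tau^p & \text{if } x\ge\tau .
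  \end{cases}
\end{equation}
For $q=\infty$ this is read as $\omega_\tau(x)=(x^p-\tau^p)_+$. The function
$\omega_\tau(x)$ is continuous in each variable, nondecreasing in $x$, and zero
at $x=0$. For finite $q$ we have $\omega_\tau(x)=\phi_\lambda(x^q)$, where
$\lambda=\tau^q$ and
\[
  \phi_\lambda(y)=
  \begin{cases}
    r\lambda^{r-1}y & \text{if } y<\lambda,\\
    y^r-(1-r)\lambda^r & \text{if } y\ge\lambda .
  \end{cases}
\]

\begin{lemma}\label{lem:add}
For all $x\in[0,\infty)^T$ and $\tau\ge0$,
\[
  \|x\|_q^p\le(1-r)\tau^p+\sum_t\omega_\tau(x_t)\qquad\text{if }p\le q,
\]
and the reverse inequality holds if $p\ge q$.
\end{lemma}

\begin{proof}
The case $q=\infty$ is immediate. For finite $q$, the function
$(1-r)\lambda^r+\phi_\lambda(y)$ is obtained from $y^r$ by replacing it, on
$[0,\lambda)$, with its tangent at $\lambda$. If $r\le1$, this function is at
least $y^r$. Moreover $\phi_\lambda$ is concave and vanishes at $0$, so it is
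subadditive. With $y_t=x_t^q$ we get
\[
  \Big(\sum_t y_t\Big)^r\le(1-r)\lambda^r+\phi_\lambda\Big(\sum_t y_t\Big)
  \le(1-r)\lambda^r+\sum_t\phi_\lambda(y_t).
\]
If $r\ge1$, convexity reverses both inequalities.
\end{proof}

\subsection{The stagewise formula}

For SWI processes $P$ and $Q$ define
\begin{equation}\label{eq:F}
\begin{gathered}
  G(\tau)=(1-r)\tau^p+\sum_{t=1}^T W_{\omega_\tau}(P_t,Q_t),\\
  F(P,Q)=
  \begin{cases}
    \min_{\tau\ge0}G(\tau)&\text{if }p\le q,\\
    \max_{\tau\ge0}G(\tau)&\text{if }p\ge q.
  \end{cases}
\end{gathered}
\end{equation}
If $p=q$, then $G$ is constant and equals the right-hand side of~\eqref{eq:CC}.
Otherwise the extremum is attained because $G$ is continuous and
$G(\tau)/\tau^p\to1-r$ as $\tau\to\infty$.

The accuracy of the formula will be
\begin{equation}\label{eq:beta}
  \beta=\sum_{k=1}^T k^r\binom Tk\Big(\frac1T\Big)^k\Big(1-\frac1T\Big)^{T-k}.
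\end{equation}
Thus $\beta=\E\|b\|_q^p$ for a vector $b$ of $T$ independent Bernoulli variables
of mean $1/T$. A binomial variable is dominated in convex order by the Poisson
variable with the same mean. Together with Jensen's inequality, this places
$\beta$ between $1$ and $A_r=e^{-1}\sum_{k\ge1}k^r/k!$ for every $T$. For
instance, $A_0=1-1/e$, $A_{1/2}>0.77$ and $A_2=2$.

\section{The 2-stage case}\label{sec:two}

The proof of~\eqref{eq:CC} rests on the fact that all node pairs of a stage lead
to the same transport problem, up to an additive constant. A product plan is
therefore optimal. This fails for $p\ne q$, already with two stages.

Take $p=1$ and $q=\infty$. On the real line, let $P_1=\delta_0$ and let $Q_1$ be
uniform on $\{0,2\}$. For the second stage take a triangle with
$d_2(o,x)=d_2(o,y)=2$ and $d_2(x,y)=3$. Let $P_2$ be uniform on $\{o,x\}$ and
$Q_2$ uniform on $\{o,y\}$. The polytope $\Pi(P_2,Q_2)$ has two vertices, which
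give the following conditional expectations of $\max\{D_1,D_2\}$:
\[
\begin{array}{l|cc}
 & D_1=0 & D_1=2\\\hline
D_2\text{ uniform on }\{0,3\} & 3/2 & 5/2\\
D_2=2 & 2 & 2
\end{array}
\]
Every product plan costs $2$. A nested plan can pick the better row in each
column, so $\dN(P,Q)=7/4$. Here
\[
  G(\tau)=\tau+\tfrac12(2-\tau)_++\min\big\{\tfrac12(3-\tau)_+,\,(2-\tau)_+\big\},
\]
so $F=2$ and $\beta F=3/2$.

A lower bound on $\dN$ must therefore cover plans whose transitions depend on
the distance already accumulated. We will see that, although such plans can beat
all product plans, they never go below $\beta F$.

\section{Multi-stage setting}\label{sec:multi}

Lemma~\ref{lem:add} gives one side of the estimate in each regime. The next two
subsections supply the other side.

\subsection{Adapted sequences, for \texorpdfstring{$p<q$}{p<q}}

For $0<r<1$ and $s\ge0$, let $\Delta_s(y)=(s+y)^r-s^r$. This is the extra cost
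of adding $y$ to an accumulated amount $s$. We first compare it with the
threshold costs.

\begin{lemma}\label{lem:tangent}
For $0<r<1$ and $s\ge0$ there are $c>0$ and $\lambda\in[0,1]$ such that
\[
  \Delta_s(1)=c\big(1-(1-r)\lambda^r\big)
  \qquad\text{and}\qquad
  \Delta_s(y)\ge c\,\phi_\lambda(y)\quad\text{for all }y\ge0 .
\]
\end{lemma}

\begin{proof}
Take $c=(1+s)^{r-1}$. Concavity gives $\Delta_s(1)\ge rc$, and $sc\le s^r$ gives
$\Delta_s(1)\le c$. So the required equality defines a number $\lambda\in[0,1]$.

The function $\Delta_s(y)-c\big(y^r-(1-r)\lambda^r\big)$ vanishes at $y=1$. Its
derivative is $r\big[(s+y)^{r-1}-(sy+y)^{r-1}\big]$, which is nonpositive on
$(0,1)$ and nonnegative on $(1,\infty)$. The function is thus nonnegative, which
proves the inequality for $y\ge\lambda$. For $y<\lambda$, concavity gives
\[
  \Delta_s(y)\ge\frac y\lambda\,\Delta_s(\lambda)
  \ge\frac y\lambda\,c\,\phi_\lambda(\lambda)=c\,\phi_\lambda(y).\qedhere
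\]
\end{proof}

\begin{lemma}\label{lem:adapted}
Let $p<q\le\infty$. Let $D_1,\dots,D_T\ge0$ be adapted to a filtration $(\F_t)$
on a finite probability space, and let $\gamma\ge0$ be a constant. Suppose that,
at every outcome of positive probability,
\begin{equation}\label{eq:hyp}
  (1-r)\tau^p+\sum_{t=1}^T\E\big[\omega_\tau(D_t)\mid\F_{t-1}\big]\ge\gamma
  \qquad\text{for all }\tau\ge0 .
\end{equation}
Then $\E\|D\|_q^p\ge\beta\gamma$.
\end{lemma}

\begin{proof}
Assume first that $q<\infty$. There is nothing to prove if $\gamma=0$. Since
$\omega_{a\tau}(ax)=a^p\omega_\tau(x)$ for $a>0$, we may rescale so that
$\gamma=1$. Put $X_t=D_t^q$ and $S_t=X_1+\dots+X_t$, with $S_0=0$. By
Lemma~\ref{lem:tangent} and~\eqref{eq:hyp}, the random function
\begin{equation}\label{eq:H}
  H(s)=\sum_{t=1}^T\E\big[\Delta_s(X_t)\mid\F_{t-1}\big]-\Delta_s(1)
\end{equation}
is nonnegative on all of $[0,\infty)$, at every outcome of positive probability.
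We will show that
\begin{equation}\label{eq:goal}
  \E S_T^r\ge\beta+\E H(S_{T-1}).
\end{equation}
Here the conditional expectations in~\eqref{eq:H} are taken with $s$ fixed, and
$s=S_{T-1}$ is substituted afterwards.

Fix $\sigma>0$ and define
\[
  a_t=\E\big[e^{-\sigma X_t}\mid\F_{t-1}\big],\qquad
  R_t=T-1+e^{-\sigma}-\sum_{i=1}^t a_i\quad(0\le t\le T).
\]
Since $0<a_i\le1$, we have $R_t\ge0$ for $t\le T-1$. Consider
\[
  M_t=e^{-\sigma S_t}\Big(\frac{R_t}{T-t}\Big)^{T-t},\qquad 0\le t\le T-1 .
\]
For $1\le t\le T-1$, the variable $R_t$ is $\F_{t-1}$-measurable and
$a_t+R_t=R_{t-1}$. The arithmetic--geometric mean inequality gives
\[
  \E[M_t\mid\F_{t-1}]
  =e^{-\sigma S_{t-1}}\,a_t\Big(\frac{R_t}{T-t}\Big)^{T-t}
  \le e^{-\sigma S_{t-1}}\Big(\frac{a_t+R_t}{T-t+1}\Big)^{T-t+1}=M_{t-1}.
\]
Hence $\E M_{T-1}\le M_0$. If $B\sim\Bin(T,1/T)$, then $M_0=\E e^{-\sigma B}$.
Also $M_{T-1}=e^{-\sigma S_{T-1}}(a_T+R_T)$ and
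$\E[e^{-\sigma S_{T-1}}a_T]=\E e^{-\sigma S_T}$. Therefore
\begin{equation}\label{eq:laplace}
  \E\big[1-e^{-\sigma S_T}\big]\ge\E\big[1-e^{-\sigma B}\big]
  +\E\big[e^{-\sigma S_{T-1}}R_T\big].
\end{equation}

The last term may be negative for a given $\sigma$, so we integrate over
$\sigma$. The measure $m(d\sigma)=r\,\sigma^{-1-r}d\sigma/\Gamma(1-r)$ on
$(0,\infty)$ satisfies
\[
  \int(1-e^{-\sigma y})\,m(d\sigma)=y^r,
  \qquad\text{and so}\qquad
  \int e^{-\sigma s}(1-e^{-\sigma y})\,m(d\sigma)=\Delta_s(y).
\]
Since $R_T=\sum_t(1-a_t)-(1-e^{-\sigma})$, it follows that
$\int e^{-\sigma s}R_T\,m(d\sigma)=H(s)$ for every $s\ge0$. All expectations are
finite sums, so integrating~\eqref{eq:laplace} against $m$
yields~\eqref{eq:goal}. This proves the lemma for finite $q$.

Finally, suppose that~\eqref{eq:hyp} holds for $q=\infty$. For a finite $q'>p$,
the cost~\eqref{eq:omega} with exponent $q'$ is at least $(x^p-\tau^p)_+$.
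Hence~\eqref{eq:hyp} holds for $q'$, with $(1-p/q')\gamma$ in place of $\gamma$.
Apply the finite case and let $q'\to\infty$, noting that~\eqref{eq:beta} is
continuous in $r$.
\end{proof}

\subsection{Independent sequences, for \texorpdfstring{$p>q$}{p>q}}

We start with variables that are seldom nonzero. The proof equalizes them two at
a time, in the spirit of Hoeffding's comparison of Bernoulli sums with the
binomial distribution~\cite{Hoe}.

\begin{lemma}\label{lem:sparse}
Let $r>1$, and let $Y_1,\dots,Y_T\ge0$ be independent and finitely valued, with
$\sum_t\Pr(Y_t>0)\le1$. Then $\E\big(\sum_tY_t\big)^r\le\beta\sum_t\E Y_t^r$.
\end{lemma}

\begin{proof}
In law, $Y_t=b_tZ_t$, where $b_t$ is Bernoulli with mean $\alpha_t=\Pr(Y_t>0)$
and all the $b_t$ and $Z_t$ are independent. Conditioning on the $Z_t$, it
suffices to prove
\begin{equation}\label{eq:bern}
  \E\Big(\sum_tb_tz_t\Big)^r\le\beta\sum_t\alpha_tz_t^r
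\end{equation}
for constants $z_t\ge0$. By continuity we may assume that all $\alpha_t>0$.

\emph{Averaging two stages.} Put
\[
  A=\alpha_1+\alpha_2,\qquad\theta=\alpha_1/A,\qquad\kappa=4\theta(1-\theta),
  \qquad\bar z^{\,r}=\theta z_1^r+(1-\theta)z_2^r .
\]
Replace both $(\alpha_1,z_1)$ and $(\alpha_2,z_2)$ by $(A/2,\bar z)$. This
preserves $\sum_t\alpha_t$ and the right-hand side of~\eqref{eq:bern}. We claim
that it does not decrease the left-hand side.

Condition on the sum $s\ge0$ of the other terms. Let $\psi(x)=(s+x)^r$ and
\begin{align*}
  K(x,y)&=\psi(x+y)-\psi(x)-\psi(y)+\psi(0)\\
        &=r(r-1)\int_0^x\!\!\int_0^y(s+u+v)^{r-2}\,dv\,du .
\end{align*}
Let $Z$ equal $z_1$ with probability $\theta$ and $z_2$ otherwise. Then
\[
  \E\,\psi(b_1z_1+b_2z_2)=(1-A)\psi(0)+A\,\E\psi(Z)+\frac{A^2}4\,\kappa K(z_1,z_2).
\]
Minkowski's inequality gives $\E\psi(Z)\le\psi(\bar z)$. The claim thus follows
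from
\begin{equation}\label{eq:K}
  \kappa K(z_1,z_2)\le K(\bar z,\bar z),
\end{equation}
which we prove in two cases. Note that $K$ is nondecreasing in each variable.

Let $r\ge2$ and $w=(z_1+z_2)/2$. Convexity of $\psi$ gives
$K(z_1,z_2)\le K(w,w)$. By convexity of $x^{r/2}$ and the Cauchy--Schwarz
inequality,
\[
  w^{r/2}\le\frac{z_1^{r/2}+z_2^{r/2}}2
  \le\frac{\bar z^{\,r/2}}2\Big(\frac1\theta+\frac1{1-\theta}\Big)^{1/2}
  =\frac{\bar z^{\,r/2}}{\sqrt\kappa}.
\]
So $\bar z\ge aw$, where $a=\kappa^{1/r}\le1$. A change of variables in the
integral, with $s+a(u+v)\ge a(s+u+v)$, gives $K(aw,aw)\ge a^rK(w,w)$. These
inequalities prove~\eqref{eq:K}.

Let $1<r<2$. The identity
$x^{r-2}=\Gamma(2-r)^{-1}\int_0^\infty e^{-\sigma x}\sigma^{1-r}d\sigma$ shows
that $K$ is a positive semidefinite kernel. In particular,
\[
  \theta^2K(z_1,z_1)+(1-\theta)^2K(z_2,z_2)\ge2\theta(1-\theta)K(z_1,z_2),
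\]
so $\kappa K(z_1,z_2)\le\E K(Z,Z')$ for an independent copy $Z'$ of $Z$. The
integrand defining $K$ is decreasing, so $K$ is concave in each variable
separately. Thus $\E K(Z,Z')\le K(\E Z,\E Z)\le K(\bar z,\bar z)$, which
proves~\eqref{eq:K}.

\emph{Iteration.} The operation above replaces two of the planar vectors
$v_t=(\alpha_t,\alpha_tz_t^r)$ by their midpoint. Apply it repeatedly to a pair
$v_i,v_j$ at maximal distance. Each step lowers $\sum_t|v_t|^2$ by
$|v_i-v_j|^2/2$, so the maximal distance tends to zero and all the vectors
converge to their mean. By continuity, it is enough to prove~\eqref{eq:bern}
when all $\alpha_t=\alpha\le1/T$ and all $z_t=z$. In this case the left-hand
side is
\[
  T\alpha z^r\,\E\big(1+\Bin(T-1,\alpha)\big)^{r-1}
  \le T\alpha z^r\,\E\big(1+\Bin(T-1,1/T)\big)^{r-1}=\beta\,T\alpha z^r.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:indep}
Let $p>q$, let $D_1,\dots,D_T\ge0$ be independent and finitely valued, and put
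\[
  g(\tau)=(1-r)\tau^p+\sum_t\E\,\omega_\tau(D_t).
\]
Then $g$ is a concave function of $\tau^p$, it is nonincreasing for
$\tau^q\ge\sum_t\max D_t^q$, and $\E\|D\|_q^p\le\beta\max_{\tau\ge0}g(\tau)$.
\end{lemma}

\begin{proof}
The function $g$ is continuous. For $\tau>0$, differentiating~\eqref{eq:omega}
gives
\[
  \frac{dg}{d(\tau^p)}=(r-1)\Big(\sum_t\alpha_t(\tau)-1\Big),
  \qquad\alpha_t(\tau)=\E\min\big\{(D_t/\tau)^q,1\big\}.
\]
The first two assertions follow, and $g$ has a maximizer $\tau$.

If $\tau=0$, the limit of the derivative at $0$ is nonpositive, which means that
$\sum_t\Pr(D_t>0)\le1$. Lemma~\ref{lem:sparse} with $Y_t=D_t^q$ gives the
result.

If $\tau>0$, then $\sum_t\alpha_t(\tau)=1$. Round each variable independently,
as follows. If $D_t\ge\tau$, put $Y_t=D_t^q$. Otherwise put $Y_t=\tau^q$ with
probability $(D_t/\tau)^q$, and $Y_t=0$ with the remaining probability. Then
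$\E[Y_t\mid D]=D_t^q$, $\Pr(Y_t>0)=\alpha_t(\tau)$, and
\[
  \E Y_t^r=\E\,\omega_\tau(D_t)+(1-r)\tau^p\alpha_t(\tau).
\]
Jensen's inequality and Lemma~\ref{lem:sparse} now give
\[
  \E\|D\|_q^p\le\E\Big(\sum_tY_t\Big)^r\le\beta\sum_t\E Y_t^r=\beta g(\tau).\qedhere
\]
\end{proof}

\subsection{The splitting for all orders}

We can now state and prove the main result.

\begin{thm}\label{thm:main}
Let $1\le p<\infty$, $1\le q\le\infty$ and $T\ge1$, and define $F$ and $\beta$
by~\eqref{eq:F} and~\eqref{eq:beta}. For all SWI processes $P$ and $Q$,
\begin{align}
  \beta\,F(P,Q)&\le\dN^p(P,Q)\le F(P,Q)&&\text{if }p\le q,\label{eq:main1}\\
  F(P,Q)&\le\dN^p(P,Q)\le\beta\,F(P,Q)&&\text{if }p\ge q.\label{eq:main2}
\end{align}
In each case some product plan has cost at most the upper bound, and each of the
four inequalities is an equality for some $P$ and $Q$.

Moreover, let $\widetilde F(P,Q)$ be any quantity that, for given $p,q,T$, is
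determined by the map $\varphi\mapsto\sum_tW_\varphi(P_t,Q_t)$. If positive
constants $c_1,c_2$ satisfy $c_1\widetilde F\le\dN^p\le c_2\widetilde F$ for all
real-valued SWI processes, then $c_2/c_1\ge\max\{\beta,1/\beta\}$.
\end{thm}

\begin{proof}
Let $p\le q$. Take a minimizer $\tau$ of $G$ and optimal plans $\pi_t$ for
$W_{\omega_\tau}(P_t,Q_t)$. By Lemma~\ref{lem:add}, their product has cost at
most $G(\tau)=F$.

Let $p\ge q$. The stage-$t$ marginal of any plan in $\Pi(P,Q)$ belongs to
$\Pi(P_t,Q_t)$. By Lemma~\ref{lem:add}, the plan costs at least $G(\tau)$ for
every $\tau$, so
\begin{equation}\label{eq:FW}
  F(P,Q)\le\dW^p(P,Q)\le\dN^p(P,Q).
\end{equation}
These two observations settle the case $p=q$, where $\beta=1$.

For the lower bound in~\eqref{eq:main1} with $p<q$, take any nested plan. Its
transitions belong to $\Pi(P_t,Q_t)$, so
$\E[\omega_\tau(D_t)\mid\F_{t-1}]\ge W_{\omega_\tau}(P_t,Q_t)$ for all $t$ and
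$\tau$. Hence~\eqref{eq:hyp} holds with $\gamma=F$, and Lemma~\ref{lem:adapted}
applies.

For the upper bound in~\eqref{eq:main2} with $p>q$, let $g_\pi$ be the function
of Lemma~\ref{lem:indep} for the product plan with factors
$\pi=(\pi_1,\dots,\pi_T)$. Then $G(\tau)=\min_\pi g_\pi(\tau)$. All the $g_\pi$
are nonincreasing beyond a common point, so $\tau^p$ can be restricted to a
compact interval. The function $g_\pi(\tau)$ is continuous, concave in $\tau^p$,
and affine in $\pi$, which ranges over the compact convex set
$\prod_t\Pi(P_t,Q_t)$. Under these conditions the minimax theorem~\cite{Sion}
gives
\[
  \min_\pi\max_\tau g_\pi(\tau)=\max_\tau\min_\pi g_\pi(\tau)=F .
\]
By Lemma~\ref{lem:indep}, the product plan of a minimizer $\pi$ costs at most
$\beta F$.

It remains to prove optimality. On $\mathbb R^T$ let $P=\delta_0$, let
$Q'=\delta_{(1,0,\dots,0)}$, and let $Q''$ have independent Bernoulli stages of
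mean $1/T$. For every $\varphi$,
\begin{equation}\label{eq:same}
  \sum_tW_\varphi(P_t,Q'_t)=\sum_tW_\varphi(P_t,Q''_t)=\varphi(1)+(T-1)\varphi(0),
\end{equation}
whereas $\dN^p(P,Q')=1$ and $\dN^p(P,Q'')=\beta$. So $\widetilde F$ takes the
same value on both pairs, and $[c_1\widetilde F,c_2\widetilde F]$ contains both
$1$ and $\beta$. This proves the last assertion.

For both pairs $G(\tau)=(1-r)\tau^p+\omega_\tau(1)$. We have $G(0)=1$, and
Lemma~\ref{lem:add} with $x=(1,0,\dots,0)$ shows that this is the extremum.
Hence $F=1$, and the two pairs attain the two ends of~\eqref{eq:main1}
and~\eqref{eq:main2}.
\end{proof}

In contrast with the additive case, independence is needed on both sides. Keep
$P=\delta_0$, and let $\zeta_1=\dots=\zeta_T$ be a single Bernoulli variable of
mean $1/T$. The sum of stagewise costs is still given by~\eqref{eq:same}, even
if one uses conditional marginals and averages over the past. But now
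$\dN^p=T^{r-1}$, so for $p\ne q$ no constants independent of $T$ are possible.

\subsection{Comparison with the Wasserstein distance}

For $p=q$, the nested and Wasserstein distances of SWI processes coincide. To
see how far apart they can be in general, we hide small random shifts in a
widely spread distribution. An unrestricted plan can then give the shifts any
joint law, and a nested plan cannot.

\begin{lemma}\label{lem:hide}
Let $b$ and $b'$ be random vectors in $\{0,1\}^T$ whose coordinates all have
mean $\varepsilon$, those of $b$ being independent. For every $\eta>0$ there are
finitely supported SWI processes $P$ and $Q$ on $\mathbb Z^T$, with
$d_t(x,y)=|x-y|$, such that
\[
  \dN^p(P,Q)\ge\E\|b\|_q^p-\eta
  \qquad\text{and}\qquad
  \dW^p(P,Q)\le\E\|b'\|_q^p+\eta .
\]
\end{lemma}

\begin{proof}
Let $L\ge2$. Let $X$ be independent of $b$ and $b'$, with the product law
$f(x)\propto e^{-\|x\|_1/L}$ on $\mathbb Z^T$. Denote by $\rho$ and $\rho'$ the
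laws of $X+b$ and $X+b'$. Note that $\rho$ is a product.

Write $\nabla_th(x)=h(x-e_t)-h(x)$, where $e_t$ is the $t$-th unit vector.
Translation by $b$ is the operator $\prod_t(I+b_t\nabla_t)$. Expanding the
product,
\[
  \rho-\rho'=\sum_{J\subset\{1,\dots,T\}}c_J\prod_{t\in J}\nabla_tf,
  \qquad c_J=\E\prod_{t\in J}b_t-\E\prod_{t\in J}b'_t .
\]
Here $|c_J|\le1$, and $c_J=0$ if $|J|\le1$. Grouping the terms by $t=\min J$, we
obtain $\rho-\rho'=\sum_t\nabla_th_t$, where every term of $h_t$ still contains
at least one difference of $f$. Since $f$ is a product, each difference
multiplies it pointwise by a factor of modulus at most $e^{1/L}-1\le2/L$. Hence
$|h_t|\le2^Tf/L$. We also have $f(x-e_t)\le ef(x)$ and $f\le e^T\rho'$. So there
is a constant $C$, depending only on $T$, with
\begin{equation}\label{eq:flow}
  \sum_t\big(|h_t(x)|+|h_t(x-e_t)|\big)\le\frac CL\,\rho'(x)\qquad\text{for all }x .
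\end{equation}

Take $L\ge C$. Starting from $\rho'$, send mass $h_t(x)$ from $x$ to $x+e_t$ for
all $x$ and $t$, a negative mass meaning a move in the opposite direction.
By~\eqref{eq:flow}, at most a fraction $C/L$ of the mass of each point leaves
it. The resulting law is $\rho'+\sum_t\nabla_th_t=\rho$. So there is a variable
$Y\sim\rho$ that equals $X+b'$, except on an event of probability at most $C/L$,
where the two differ by $\pm e_t$ for some $t$. For $L$ large,
$\E\|X-Y\|_q^p\le\E\|b'\|_q^p+\eta$.

Fix this $L$. Project each coordinate of $X$ and $Y$ onto $[-M,M]$, for a
positive integer $M$, and let $P$ and $Q$ be the resulting laws. They are SWI
and finitely supported. The projection does not increase stage distances, so the
bound on $\dW^p$ holds. The mean of $Q_t$ exceeds that of $P_t$ by
$\varepsilon_M=\varepsilon\Pr(-M\le X_1<M)$.

Under any nested plan, $D_t$ is a nonnegative integer and
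\[
  \E[D_t\mid\F_{t-1}]\ge\E[\zeta_t-\xi_t\mid\F_{t-1}]=\varepsilon_M .
\]
A convex nondecreasing function $u$ on $[0,\infty)$ satisfies
$u(k)\ge u(0)+k\,(u(1)-u(0))$ at every integer $k\ge0$. Therefore
\[
  \E[u(D_t)\mid\F_{t-1}]\ge(1-\varepsilon_M)u(0)+\varepsilon_Mu(1).
\]
Let $\tilde b_1,\dots,\tilde b_T$ be independent Bernoulli variables of mean
$\varepsilon_M$, independent of the plan. Apply the last inequality for
$t=T,\dots,1$, on each atom of $\F_{t-1}$, to the convex nondecreasing function
\[
  u(x)=\E_{\tilde b}\,\|(D_1,\dots,D_{t-1},x,\tilde b_{t+1},\dots,\tilde b_T)\|_q^p .
\]
This gives $\E\|D\|_q^p\ge\E\|\tilde b\|_q^p$. The right-hand side tends to
$\E\|b\|_q^p$ as $M\to\infty$.
\end{proof}

\begin{thm}\label{thm:W}
For all SWI processes $P$ and $Q$,
\[
  \dW^p(P,Q)\le\dN^p(P,Q)\le\max\{\beta,T^{1-r}\}\;\dW^p(P,Q).
\]
For every $p$, $q$ and $T$ the constant is best possible, even among
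integer-valued processes.
\end{thm}

\begin{proof}
If $p\ge q$, the constant is $\beta$, and the inequality follows
from~\eqref{eq:main2} and~\eqref{eq:FW}. For optimality, use
Lemma~\ref{lem:hide} with $\varepsilon=1/T$ and $b'$ uniform on
$\{e_1,\dots,e_T\}$. Then $\E\|b\|_q^p=\beta$ and $\E\|b'\|_q^p=1$.

If $p\le q$, the constant is $T^{1-r}$. We have
$\|x\|_q^p\le\|x\|_p^p\le T^{1-r}\|x\|_q^p$. Apply the first inequality to the
product of optimal plans for $\dW(P_t,Q_t)$, and the second to an optimal plan
for $\dW(P,Q)$. This gives
\[
  \dN^p(P,Q)\le\sum_t\dW^p(P_t,Q_t)\le T^{1-r}\,\dW^p(P,Q).
\]
For optimality, use Lemma~\ref{lem:hide} with $b'_1=\dots=b'_T$. Then
$\E\|b'\|_q^p=\varepsilon T^r$ and $\E\|b\|_q^p\ge1-(1-\varepsilon)^T$. Let
$\eta\to0$, and then $\varepsilon\to0$.
\end{proof}

For $p\ge q$, the upper bound with the larger constant $A_r$ also follows by
applying~\cite{MS} to the stage marginals of an optimal plan. For $p<q$ the
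upper bound is elementary, and the point is that it is sharp. If $q=\infty$ and
the stage metrics are discrete, Kontorovich's estimate for total
variation~\cite{Kon} limits the ratio to $O(\sqrt T)$. On the integers it
approaches $T$.

\section{Example}\label{sec:ex}

Consider scenario generation for a SWI process $P$, with $p<q$. Fix branching
numbers $n_1,\dots,n_T$. Let $\mathcal T$ be the set of all processes, SWI or
not, whose conditional distributions at stage $t$ have at most $n_t$ points.
Define the single-stage quantization errors
\[
  E_t(\tau)=\inf_{C\subset\Xi_t,\ 1\le|C|\le n_t}
  \E_{P_t}\,\omega_\tau\big(d_t(\xi_t,C)\big),
\]
and let $F^*=\inf_{\tau\ge0}\big[(1-r)\tau^p+\sum_tE_t(\tau)\big]$.

\begin{cor}
For $p<q\le\infty$,
\[
  \beta F^*\le\inf_{Q\in\mathcal T}\dN^p(P,Q)
  \le\inf_{Q\in\mathcal T,\ Q\ \mathrm{SWI}}\dN^p(P,Q)\le F^* .
\]
In particular, restricting to SWI trees increases the optimal value of $\dN^p$
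by a factor of at most $e/(e-1)$, for any number of stages.
\end{cor}

\begin{proof}
Take $Q\in\mathcal T$ and a nested plan. Given $\F_{t-1}$, the variable $\xi_t$
has law $P_t$, and $\zeta_t$ takes at most $n_t$ values. As $\omega_\tau$ is
nondecreasing, $\E[\omega_\tau(D_t)\mid\F_{t-1}]\ge E_t(\tau)$.
Lemma~\ref{lem:adapted} with $\gamma=F^*$ gives the first inequality, and the
second is trivial.

For the third, fix $\tau$ and sets $C_t$ of at most $n_t$ points. Send each
$\xi_t$ to a nearest point of $C_t$. This is a product plan between $P$ and a
SWI process in $\mathcal T$. Bound its cost by Lemma~\ref{lem:add}, and take the
infimum over $\tau$ and the $C_t$.
\end{proof}

For instance, take order $p=1$ and the Euclidean norm on scenarios. Then
$\omega_\tau$ is the Huber loss, equal to $x^2/(2\tau)$ below $\tau$ and to
$x-\tau/2$ above it. One solves $T$ separate clustering problems for this loss,
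with a common optimized threshold. The resulting SWI tree is suitable for SDDP,
and its nested distance to $P$ is within a factor $1/A_{1/2}<1.3$ of the best
achievable with the same branching.

The search over the threshold in~\eqref{eq:F} is short. For $p>q$, the function
$G$ is concave in $\tau^p$. For $p<q$, put $v=(1-r)\tau^p$. Since
$\omega_\tau(x)$ is nonincreasing in $\tau$, raising $v$ by some amount raises
$G$ by at most that amount. The optimal value of $v$ is at most $F\le G(0)$, and
\[
  F\ge\dN^p(P,Q)\ge\max_t\dW^p(P_t,Q_t)\ge G(0)/T .
\]
For $0<\epsilon\le1/2$, rounding the optimal $v$ up to the grid
$(1+\epsilon)^k\epsilon\,G(0)/T$, $k\ge0$, therefore costs at most $\epsilon F$.
So $F$ is found within a factor $1+\epsilon$ from
$O\big(T\epsilon^{-1}\log(T/\epsilon)\big)$ single-stage transport problems.

\end{document}
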